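# SELF-CONCORDANCE AND THE RECTIFIED FLOOR OF RANDOM RESHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On smooth convex finite sums, averaged random reshuffling is limited by an error floor that arises when curvature rectifies the within-epoch noise. We determine how much of this floor survives for quasi-self-concordant components, a class that contains the logistic loss. Consider $n\ge8$ convex $L$-smooth components with self-concordance constant $R$ and gradients of norm at most $\sigma$ at a minimizer. After $K$ epochs at a constant step $1/(nKL)\le\eta\le1/(6L)$, the minimax stochastic error of the all-inner average is

$$\Theta\Big(\eta\sigma^2\big[K^{-2}+\eta L+\min\{1,\eta nL\}\min\{1,R^2\eta^2n\sigma^2\}\big]\Big),$$

except in a logarithmic window of steps, where our bounds differ by a factor $O(\log(nK))$. With unit parameters and $\log^2(nK)\le K\le n^2$, tuning gives the rate $n^{-1/2}K^{-3/4}$. No incremental gradient method does better on this class, whatever its data order, its steps in $[0,2/L]$, and its convex averaging rule. For logistic regression with large $n$ and with features, minimizer and starting point in the unit ball, the best constant step has worst-case error $\Theta(n^{-1/2}K^{-3/2}+(nK)^{-2/3})$. Sampling with replacement gives $\Omega((nK)^{-1/2})$ for $K\le n$. No bound depends on the dimension or on a strong convexity constant.

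## 1 INTRODUCTION

Random reshuffling is the form of stochastic gradient descent (SGD) that is usually run in practice. Its worst case on smooth convex sums is now understood. Liu (2026a) bounded the error of the average of all inner iterates by

$$\frac{D^2}{\eta nK}+\eta\sigma^2\min\{1,\eta nL\},\tag{1}$$

where $D$ is the initial distance to a minimizer. Dewasurendra (2026) and Liu (2026b) showed that (1) is sharp whenever $\eta nKL\ge1$.

This sharp answer does not explain why reshuffling is useful. With unit parameters, tuning (1) gives $\min\{(nK)^{-1/2},n^{-1/3}K^{-2/3}\}$. The first entry is the rate of with-replacement SGD, and it is the smaller one until the number of epochs exceeds the number of data points. The second is a weighted geometric mean of the SGD rate and the rate $1/K$ of gradient descent. So at no horizon does (1) improve on both methods.

Dewasurendra (2026) traced the stochastic term to its source. The noise of one epoch forms a bridge. On a common-Hessian quadratic, all-inner averaging cancels this bridge almost completely. A jump in curvature rectifies it into a drift, and the drift creates the floor. This raises a question that (1) cannot settle: how much rectification is possible for the losses that are actually trained?

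We answer it for quasi-self-concordant losses, whose Hessians change by at most a factor $e^{R\|u\|}$ under a displacement $u$. The bridge has width $\eta\sigma\sqrt n$. Outside a logarithmic window of steps, the floor in (1) is multiplied by

$$\min\{1,\rho^2\},\qquad \rho=R\eta\sigma\sqrt n,\tag{2}$$

and two smaller terms become visible. With unit parameters, the tuned constant-step rates are as follows.

| components | worst-case error | range |
|---|---|---|
| smooth convex (known) | $n^{-1/2}K^{-1/2}$ | $K\le n$ |
| quasi-self-concordant | $n^{-1/2}K^{-3/4}$ | $\log^2(nK)\le K\le n^2$ |
| logistic, bounded minimizer | $n^{-1/2}K^{-3/2}+(nK)^{-2/3}$ | all $K$, large $n$ |

For $\log^2(nK)\le K\ll n^2$, the last two rows improve on the rates of both SGD and gradient descent.

For the upper bound, we subtract from the iterates the bridge of a common-Hessian quadratic. We then show that the rectifying force does only second-order work on the remainder, however far the remainder is from the minimizer. The dependence inside an epoch is controlled by a variance bound that the energy inequality itself supplies. This is what allows steps far above $1/(nL)$. For the lower bounds, we use a smooth rectifier with an exact mean recursion, and a valley in which every fast incremental method is pushed back by its own noise.

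**Contributions.** Theorem 1 gives the fixed-step minimax law on quasi-self-concordant sums. Theorem 2 shows that its tuned exponent $3/4$ is optimal among incremental gradient methods with steps at most $2/L$, so that no schedule or ordering improves on plain reshuffling in the range above. Theorem 3 gives the exact constant-step rate for logistic regression with a bounded minimizer and separates it from sampling with replacement.

## 2 SETUP

Let $f=n^{-1}\sum_{i=1}^nf_i$ on $\mathbb R^d$, with $n\ge8$, and put $T=nK$. Epoch $k$ consists of the times $kn\le t<(k+1)n$. Its labels $i_t$ form a uniform permutation, independent of the other epochs. The iterates and their all-inner average are

$$x_{t+1}=x_t-\eta\nabla f_{i_t}(x_t),\qquad \bar x=\frac1T\sum_{t=0}^{T-1}x_t.\tag{3}$$

A bar always denotes this time average.

The class $\mathcal C(L,\sigma,R,D)$ contains the instances, in any dimension, with the following properties. Each $f_i$ is convex, $L$-smooth and $C^3$. Some minimizer $x^\star$ of $f$ satisfies $\|x_0-x^\star\|\le D$ and $\max_i\|\nabla f_i(x^\star)\|\le\sigma$. Finally,

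$$|\nabla^3f_i(x)[u,v,v]|\le|u|_i\;v^\top\nabla^2f_i(x)v\qquad\text{for all }x,u,v,\tag{4}$$

where $|u|_i=R\|u\|$. This is the quasi-self-concordance condition of Bach (2010). The logistic loss $f_i(x)=\log(1+e^{-\langle a_i,x\rangle})$, with the label absorbed into $a_i$ and $\|a_i\|\le R$, has $L=R^2/4$ and $\sigma\le R$. It satisfies (4) even with the smaller seminorm $|u|_i=|\langle a_i,u\rangle|$.

Let $\mathfrak R(\eta)$ be the supremum of $\mathbb E[f(\bar x)-f(x^\star)]$ over $\mathcal C(L,\sigma,R,D)$, and set

$$\delta=\min\{1,\eta nL\},\qquad S=\eta\sigma^2\delta,\qquad\rho=R\eta\sigma\sqrt n.$$

For $\eta\le1/(6L)$ we have $\eta^2L\sigma^2\le S\le\eta\sigma^2$. For such steps and convex $L$-smooth components, Theorem 1 of Liu (2026a) gives

$$\mathbb E[f(\bar x)-f(x^\star)]\le\frac{6D^2}{\eta T}+51S.\tag{5}$$

We write $\|u\|_M^2=u^\top Mu$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants.

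## 3 THE SELF-CONCORDANT MINIMAX LAW

**Theorem 1 (Fixed-step law).** *Let $1/(LT)\le\eta\le1/(6L)$ and*

$$\mathcal L=\frac{D^2}{\eta T}+\frac{\eta\sigma^2}{K^2}+\eta^2L\sigma^2+S\min\{1,\rho^2\}.\tag{6}$$

*Then $\mathfrak R(\eta)\gtrsim\mathcal L$. If $\rho^2\le c/\log T$ or $\rho\ge1$, then $\mathfrak R(\eta)\lesssim\mathcal L$. In the remaining window, the upper bound holds with the last term of (6) multiplied by $\log T$. The upper bounds also hold for $\eta<1/(LT)$.*

The three stochastic terms come from the bridge, from unequal component Hessians, and from rectification. The constants do not depend on $RD$, although the Hessian may change by a factor $e^{RD}$ along the trajectory.

An *incremental trajectory* is any sequence $x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t)$, $0\le t<T$, with arbitrary labels and arbitrary steps $\eta_t\in[0,2/L]$. Both may be chosen with full knowledge of the instance.

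**Theorem 2 (Optimality among incremental methods).** *Let $L,\sigma,R,D>0$ and*

$$\varepsilon_\star=\frac{\sigma D}{\sqrt{nK}}\min\Big\{1,\Big(\frac{R^2D^2}{K}\Big)^{1/4}\Big\}.$$

*(a) There is an instance in $\mathcal C(L,\sigma,R,D)$, of dimension $n+1$, on which every point in the convex hull of every incremental trajectory has error at least $c\min\{\varepsilon_\star,LD^2/K\}$.*

*(b) If $K\le R^2D^2$ or $K\ge R^2D^2\log^2T$, then some constant step gives*

$$\mathfrak R(\eta)\lesssim\varepsilon_\star+\frac{LD^2}{T}+\frac{\sigma D}{\sqrt n\,K^{3/2}}+\Big(\frac{L\sigma^2D^4}{T^2}\Big)^{1/3}.\tag{7}$$

*For $L=\sigma=R=D=1$ and $\log^2T\le K\le n^2$, both bounds are of order $n^{-1/2}K^{-3/4}$.*

The term $\varepsilon_\star$ falls below the SGD term $\sigma D/\sqrt{nK}$ after $R^2D^2$ epochs. The corresponding threshold for (1) is $nL^2D^2/\sigma^2$.

Logistic regression does better still, because its noise is small in directions of small curvature.

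**Theorem 3 (Logistic regression).** *Let $f_i(x)=\log(1+e^{-\langle a_i,x\rangle})$ with $\|a_i\|\le R$, and suppose that $f$ has a minimizer $x^\star$ with $\|x_0-x^\star\|\le D$.*

*(a) Let $\gamma\ge1$ satisfy $n^{-1}\sum_i\nabla f_i(x^\star)\nabla f_i(x^\star)^\top\preceq\gamma\nabla^2f(x^\star)$. The choice $\gamma=e^{R\|x^\star\|}$ is always valid. If $\eta\le c/(\gamma R^2\log^2T)$, then*

$$\mathbb E[f(\bar x)-f(x^\star)]\lesssim\frac{D^2}{\eta T}+\frac{\eta R^2}{K^2}+\gamma\eta^2R^4.\tag{8}$$

*(b) Let the supremum range over all dimensions and all data with $\|a_i\|,\|x^\star\|,\|x_0\|\le1$. For $n$ above a universal constant and every $K\ge1$,*

$$\inf_{\eta>0}\,\sup\,\mathbb E[f(\bar x)-f(x^\star)]\asymp\frac1{\sqrt n\,K^{3/2}}+\frac1{(nK)^{2/3}}.\tag{9}$$

*If the labels in (3) are instead drawn with replacement and $K\le n$, the left side is at least $c/\sqrt{nK}$.*

For $K\le n^{1/5}$, therefore, $K$ reshuffled epochs reach a worst-case accuracy for which constant-step averaged SGD needs order $K^3$ passes.

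## 4 UPPER BOUND: A DAMPED BRIDGE AND A SECOND-ORDER FORCE

Throughout this section $\eta\le1/(6L)$, and $|\cdot|_i$ is either of the seminorms in Section 2. Move $x^\star$ to the origin and write

$$g_i=\nabla f_i(0),\qquad H_i=\nabla^2f_i(0),\qquad F_i(x)=f_i(x)-f_i(0)-\langle g_i,x\rangle.$$

Let $H$ and $F=f-f(0)$ be the averages of the $H_i$ and the $F_i$. Define the *damped bridge* by

$$Y_0=0,\qquad Y_{t+1}=(I-\eta H)Y_t-\eta g_{i_t}.$$

The remainder $v_t=x_t-Y_t$ satisfies $v_{t+1}=v_t-\eta d_t$, where

$$d_t=\underbrace{\nabla F_{i_t}(Y_t+v_t)-\nabla F_{i_t}(Y_t)}_{p_t}+\underbrace{\nabla F_{i_t}(Y_t)-H_{i_t}Y_t}_{q_t}+\underbrace{(H_{i_t}-H)Y_t}_{\xi_t}.\tag{10}$$

The term $p_t$ dissipates energy, $q_t$ is the rectifying force, and $\xi_t$ records the unequal Hessians.

**Lemma 4 (Work of the rectifying force).** *For all $i,y,v$,*

$$e^{-|y|_i}F_i(v)\le F_i(y+v)-F_i(y)-\langle\nabla F_i(y),v\rangle\le e^{|y|_i}F_i(v).\tag{11}$$

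*If $0<\theta\le1$ and $|y|_i\le\theta$, then $F_i(y)\le\langle\nabla F_i(y),y\rangle\le e\|y\|_{H_i}^2$, and*

$$|\langle\nabla F_i(y)-H_iy,v\rangle|\lesssim\theta F_i(v)+\theta^{-1}|y|_i^2\|y\|_{H_i}^2,\tag{12}$$

$$|\langle H_iy,v\rangle|\lesssim\theta F_i(v)+\theta^{-1}\|y\|_{H_i}^2.\tag{13}$$

The point of (12) is that $v$ is unrestricted. A Taylor expansion would produce $\|v\|_{H_i}^2$, which can exceed $F_i(v)$ by a factor of order $R\|v\|$.

Let $\mathcal F_k$ be generated by the epochs before epoch $k$. For $t$ in epoch $k$, put

$$\nu_t=(k+1)n-t,\qquad\zeta_t=\mathbb E[\xi_t\mid i_0,\dots,i_{t-1}].$$

Let $\kappa$ be the larger of $R\eta\sigma$ and $\max_{i,\,t<T}\||Y_t|_i\|_{L^4}$.

**Lemma 5 (Damped bridge).** *For all $s,t<T$ and $p\ge2$:*

*(a) $\mathbb E\|\bar Y\|_H^2\le2\eta\sigma^2/K^2$.*

*(b) $\big\|\|Y_t\|\big\|_{L^p}\lesssim\eta\sigma\sqrt{pn}$.*

*(c) $\mathbb E\|Y_t\|_H^2+\mathbb E\|Y_t\|_{H_{i_s}}^2\lesssim S$.*

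*(d) $\mathbb E\big[|Y_t|_{i_t}^2\|Y_t\|_{H_{i_t}}^2\big]\lesssim\kappa^2S$.*

*(e) For $t$ in epoch $k$, $\mathbb E[\zeta_t\mid\mathcal F_k]=\mathbb E\zeta_t=n^{-1}\sum_iH_iu_i$ for deterministic vectors with $\|u_i\|\le\eta\sigma$. Moreover $\mathbb E\|\zeta_t-\mathbb E\zeta_t\|^2\lesssim LS/\nu_t$.*

**Proposition 6 (Transfer to the iterates).** *There is a universal $\theta\in(0,1)$ with the following property. If $R\eta\sigma\le\theta$ and $\||Y_t|_i\|_{L^p}\le\theta/e$ for $p=4\log T$, all $i$ and all $t<T$, then*

$$\mathbb EF(\bar x)\lesssim\frac{D^2}{\eta T}+\frac{\eta\sigma^2}{K^2}+\eta^2L\sigma^2+\kappa^2S.\tag{14}$$

The proof uses one inequality for $\mathbb E\langle d_t,w-v_t\rangle$ twice. With $w=\mathbb E[v_t\mid\mathcal F_k]$, it bounds the variance of the remainder by the energy dissipated in the current epoch. By Lemma 5(e), this makes the covariance of $\xi_t$ and $v_t$ small enough to absorb. With $w=0$, it then bounds the total dissipation. Appendices A to C contain the details.

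If $\rho^2\le c/\log T$, Lemma 5(b) verifies the hypotheses of Proposition 6 and gives $\kappa\lesssim\rho$. Otherwise we use (5). This proves the upper bounds in Theorem 1. For logistic regression, Appendix C shows that $\kappa^2\lesssim\eta\gamma R^2$, which gives (8).

## 5 LOWER BOUND: A SMOOTH RECTIFIER AND A BLOCKED VALLEY

For Theorem 1, one instance per term of (6) suffices. Let $s_i$ be balanced signs, with one zero if $n$ is odd.

For the first term, take $f_i(x)=x^2/(2\eta T)$ and $x_0=D$. Then $x_t\ge(1-t/T)D$, so $\bar x\ge D/2$ and the error is at least $D^2/(8\eta T)$.

For the second, take $f_i(x)=\ell x^2/2+\sigma s_ix$ and $x_0=0$. When $\eta\ell T\le1/4$, the error is at least $c\eta^2n\ell\sigma^2/K$ (Dewasurendra, 2026, equation (22) and Appendix C). The choice $\ell=1/(4\eta T)$ gives $c\eta\sigma^2/K^2$. For $K=1$ this dominates the remaining terms, so we may assume $K\ge2$.

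For the third term, take $m=3\lceil1/(6\eta LK)\rceil$ components of the form

$$f_i(x)=\tfrac12La_i^2x^2-\sigma a_ix,\qquad x_0=0,\tag{15}$$

with $a_i=1$ for one third of them and $a_i=-1/2$ for the others. Place $\lfloor n/m\rfloor$ such groups on separate coordinates, and let any unused component be constant.

For the fourth term, let $R>0$ and $\ell=\delta/(4\eta n)$. Start at $x_0=0$ and define the components by

$$f_i'(x)=\ell\big(x-\chi(x)\big)+\sigma s_i,\qquad\chi(x)=\frac{\log\cosh(Rx)}{2R}.\tag{16}$$

Then $\ell/2\le f_i''\le3\ell/2\le L$ and $|f_i'''|\le R\ell/2\le Rf_i''$. The mean obeys the exact recursion

$$\mathbb Ex_{t+1}=(1-\eta\ell)\,\mathbb Ex_t+\eta\ell\,\mathbb E\chi(x_t).\tag{17}$$

Since $\chi\ge0$, every fluctuation pushes the mean in the same direction.

**Lemma 7 (Two drifts).** *Let $K\ge2$ and $1/(LT)\le\eta\le1/(6L)$. Each coordinate of (15) has $\mathbb E\bar x\gtrsim\eta\sigma$. The instance (16) has $\mathbb E\bar x\gtrsim\eta\sigma\sqrt n\min\{1,\rho\}$.*

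A coordinate of (15) contributes $mL\bar x^2/(4n)$ to the error, and (16) is $\ell/2$-strongly convex. Jensen's inequality now gives the errors $c\eta^2L\sigma^2$ and $cS\min\{1,\rho^2\}$. This completes the lower bound in Theorem 1.

A varying step might undo the small displacement in (16). For Theorem 2(a) we therefore let the rectifying force act on a separate, slow coordinate. On $(z,y)\in\mathbb R\times\mathbb R^n$, set

$$f_i(z,y)=\frac\ell2(z-D)^2+\frac h2\|y\|^2+\frac{ah}{R^2}\sin\Big(\frac zW\Big)\big(1-e^{-R^2\|y\|^2}\big)+\sigma\Big\langle e_i-\frac{\mathbf 1}n,y\Big\rangle.\tag{18}$$

Here $a$ is a small constant, $h\asymp K\ell$, and $W=\sqrt{h/\ell}/R$. To reach $z=D/2$ in $T$ steps, a method must often spend total step length $1/h$ on at most $n/2$ labels. So few of the vectors $e_i-\mathbf 1/n$ cannot cancel, in any order. Thus $y$ is often large, and the third term of (18) pushes $z$ back. Appendix E makes this pathwise argument precise. Appendix F proves the lower bounds in Theorem 3 with logistic losses.

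## 6 RELATION TO PRIOR RESHUFFLING THEORY

The closest work is Dewasurendra (2026). The separation of bridge from rectification, and the telescoping identity behind Lemma 5(a), are taken from that paper. Its law and those of Liu (2026a; 2026b) correspond to $R=\infty$. Chen & Zhang (2026) extend (1) to the last iterate, up to logarithms.

Second-order regularity has been used in reshuffling theory under strong convexity, starting with Gürbüzbalaban et al. (2021). The sharpest such result that we know is due to Li (2026). With a Lipschitz Hessian it gives $\widetilde O((nK)^{-2}+(nK^3)^{-1})$, and its fixed-step bound has a quartic term related to our $S\rho^2$. Its constants depend on the strong convexity parameter $\mu$, and its constant-step version requires $\eta n\lesssim\mu/L^2$. Safran & Shamir (2021) show that the last iterate at a constant step needs many epochs to beat SGD on ill-conditioned quadratics. Our bounds avoid that barrier because the output is the all-inner average.

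Bach (2014) used (4) to analyze averaged SGD with independent samples. Comparison with a linear process driven by the mean Hessian is standard in that setting (Polyak & Juditsky, 1992; Bach & Moulines, 2013), and the noise condition in Theorem 3(a) is of the type used by Bach & Moulines. A comparator that moves with the permutation appears in Mishchenko et al. (2020). Our swap argument follows Nagaraj et al. (2019) and Liu (2026a). To our knowledge, inequality (12) and the variance argument in Proposition 6 are new.

Unequal curvatures were used for lower bounds by Safran & Shamir (2020), and the drift of (15) is the implicit regularization of Smith et al. (2021). The instance (16) smooths the asymmetric quadratics of Rajput et al. (2020) and Cha et al. (2023). Glasgow et al. (2022) study a similar bias in local SGD. The drift in (18) is akin to the noise-induced motion toward flat regions in Blanc et al. (2020). Cha et al. (2023) also bound arbitrary permutations from below, for constant steps and strongly convex objectives.

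## 7 DISCUSSION

Our bounds on the fixed-step risk do not match when $c/\log T<\rho^2<1$. The gap comes from a union bound that keeps the bridge inside the region where the Hessian is stable. We also bound each gradient at the minimizer, whereas (1) needs only their mean square.

Theorem 2(a) concerns methods that move along one component gradient at a time. It does not cover momentum, variance reduction or extrapolated outputs. The lower bounds in Theorem 3 concern a constant step and the uniform average, and other schedules may do better on logistic regression. All results are about training error.

## REPRODUCIBILITY STATEMENT

The appendices complete every proof. Beyond textbook inequalities, we import the upper bound (5), the quadratic lower bound quoted in Section 5, and the permutation inequalities (20) and (21). No claim rests on a numerical computation.

## REFERENCES

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

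F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*, 15:595–627, 2014.

F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*, 2013.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13(1), 2006.

J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

Z. Chen and Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.

P. Dewasurendra. The missing horizon in random reshuffling. Manuscript, 2026.

P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 57:159–179, 1981.

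M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo. Why random reshuffling beats stochastic gradient descent. *Mathematical Programming*, 186:49–84, 2021.

J. Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.

Z. Liu. Random reshuffling dominates stochastic gradient descent. *COLT*, 2026a.

Z. Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406, 2026b.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.

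B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855, 1992.

S. Rajput, A. Gupta, and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. *ICML*, 2020.

I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. *NeurIPS*, 2021.

S. L. Smith, B. Dherin, D. Barrett, and S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

## A THE WORK OF THE RECTIFYING FORCE

We prove Lemma 4. Write $\phi=F_i$, $M(x)=\nabla^2\phi(x)$ and $r=|y|_i$. Integrating (4) along a segment gives

$$e^{-r}M(x)\preceq M(x+y)\preceq e^rM(x).\tag{19}$$

The middle expression in (11) is $\int_0^1(1-s)\,v^\top M(y+sv)v\,ds$, so (11) follows. Convexity and (19) also give $\phi(y)\le\langle\nabla\phi(y),y\rangle\le e\|y\|_{H_i}^2$ for $r\le1$.

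For (12), let $r\le1$ and define

$$\psi(s)=\phi(sv),\qquad G(s)=\phi(sv+y)-\phi(sv)-\langle\nabla\phi(sv),y\rangle\ge0.$$

The quantity to be bounded is $|G'(0)|$. We have

$$G'(s)=\int_0^1v^\top\big(M(sv+uy)-M(sv)\big)y\,du,$$

$$G''(s)=v^\top\big(M(sv+y)-M(sv)\big)v-\nabla^3\phi(sv)[y,v,v].$$

If $-bM\preceq E\preceq bM$, then $|v^\top Ey|\le b\|v\|_M\|y\|_M$. Also $G(s)\gtrsim\|y\|_{M(sv)}^2$ by (19). Hence

$$|G'|\lesssim r\sqrt{\psi''G},\qquad|G''|\lesssim r\psi''.$$

The function $\psi$ is convex and nonnegative with $\psi(0)=\psi'(0)=0$. Therefore

$$\int_0^{1/2}\sqrt{\psi''}\le\sqrt{\psi'(1/2)/2}\le\sqrt{\phi(v)}.$$

Integrate the derivative of $\sqrt{G+b}$ and let $b\downarrow0$. This gives $\sqrt{G(s)}\le\sqrt{G(0)}+Cr\sqrt{\phi(v)}$ on $[0,1/2]$. Next, $|G'(0)|\le|G'(s)|+Cr\psi'(s)$. Averaging this over $s\in[0,1/2]$ yields

$$|G'(0)|\lesssim r\sqrt{\phi(v)G(0)}+r\phi(v).$$

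Since $G(0)=\phi(y)\lesssim\|y\|_{H_i}^2$ and $r\le\theta$, Young's inequality gives (12).

Finally, convexity gives $\langle\nabla\phi(y),v\rangle\le\phi(v)+\langle\nabla\phi(y),y\rangle$. Together with (12) at $\theta=1$, this shows that $\langle H_iy,v\rangle\lesssim\phi(v)+\|y\|_{H_i}^2$ whenever $|y|_i\le1$. Applying it to $\pm y/\theta$ proves (13).

## B PERMUTATION ESTIMATES FOR THE DAMPED BRIDGE

Let $\tau$ range over the transpositions of two times in a common epoch. For a function $Z$ of the labels, let $Z^\tau$ be its value after those two labels are swapped. The operator $Z\mapsto\sum_\tau(Z-Z^\tau)$ on one symmetric group has spectral gap $n$ (Diaconis & Shahshahani, 1981). Tensorizing over epochs and summing over coordinates gives

$$\mathbb E\|Z-\mathbb EZ\|^2\le\frac1{2n}\sum_\tau\mathbb E\|Z^\tau-Z\|^2.\tag{20}$$

For a uniform permutation $\pi$ and nonnegative functions $\varphi_s$, the permanent inequality of Carlen et al. (2006) states that

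$$\mathbb E\prod_s\varphi_s(\pi(s))\le\prod_s\Big(\frac1n\sum_l\varphi_s(l)^2\Big)^{1/2}.\tag{21}$$

For scalars with $\sum_lg_l=0$ and weights $c_s$ with mean $c_\circ$, the pair covariances of $\pi$ give

$$\mathbb E\Big(\sum_sc_sg_{\pi(s)}\Big)^2=\frac{\sum_lg_l^2}{n-1}\sum_s(c_s-c_\circ)^2.\tag{22}$$

**Proof of Lemma 5(a).** Work in one eigendirection of $H$, with eigenvalue $\lambda>0$ and $q=1-\eta\lambda$. Let $\sigma_\lambda^2$ be the mean square of this coordinate of the $g_i$. Summing the recursion gives $\bar Y=-Y_T/(\eta\lambda T)$. In $Y_T$, the $j$th epoch from the end, $j\ge0$, has weights in $[q^{(j+1)n},q^{jn}]$. By (22),

$$\mathbb EY_T^2\le2\eta^2\sigma_\lambda^2\,n\sum_{j\ge0}q^{2jn}(1-q^n)^2\le2\eta^2\sigma_\lambda^2\,n(1-q^n)\le2\eta^3\lambda n^2\sigma_\lambda^2.$$

Thus $\lambda\mathbb E\bar Y^2\le2\eta\sigma_\lambda^2/K^2$. Sum over the eigendirections.

**Proof of (b).** A scalar prefix sum of length $j$ equals $\sum_lg_l(\mathbf 1\{\pi^{-1}(l)\le j\}-j/n)$. By (21) for $\pi^{-1}$ and Hoeffding's lemma, its moment generating function at $u$ is at most $\exp(u^2\sum_lg_l^2/4)$. Hence

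$$\Big\|\sum_{s\le j}g_{\pi(s)}\Big\|_{L^p}^2\lesssim p\sum_lg_l^2.\tag{23}$$

In one eigendirection, let $b_t=-\eta\sum_{s<t}g_{i_s}$. Completed epochs contribute zero to $b_t$, and

$$Y_t=b_t-\sum_{s<t}\eta\lambda q^{t-1-s}b_s.$$

The weights sum to at most one, so $\|Y_t\|_{L^p}^2\lesssim p\eta^2n\sigma_\lambda^2$. Minkowski's inequality in $L^{p/2}$ sums these bounds over the directions.

**Swaps.** Fix $t$ and write $Y=Y_t=-\eta\sum_sP_sg_{i_s}$, where $P_s=(I-\eta H)^{t-1-s}$ for $s<t$ and $P_s=0$ otherwise. For $\tau=(a\,b)$,

$$\Delta_\tau:=Y^\tau-Y=\eta(P_a-P_b)(g_{i_a}-g_{i_b}),\qquad\|\Delta_\tau\|\le2\eta\sigma.$$

Summing gives $\sum_\tau\Delta_\tau=-nY$. Each swap preserves the law of the labels, so for every $M\succeq0$,

$$\frac1{2n}\sum_\tau\mathbb E\|\Delta_\tau\|_M^2=-\frac1n\sum_\tau\mathbb E[Y^\top M\Delta_\tau]=\mathbb E\|Y\|_M^2.\tag{24}$$

To condition on the labels at one or two times, take unconditioned permutations and swap those labels into place. This couples the conditioned and unconditioned versions of $Y$ within distance $4\eta\sigma$.

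**Proof of (c).** By (22), each eigendirection has $\lambda\mathbb EY^2\le2\eta^2\lambda\sigma_\lambda^2\sum_{j<t}q^{2j}\le2\eta\sigma_\lambda^2$. Part (b) gives $\mathbb E\|Y\|_H^2\lesssim\eta^2nL\sigma^2$. Together these show $\mathbb E\|Y\|_H^2\lesssim S$. Put $\mu_i=\mathbb E\|Y\|_{H_i}^2+\eta^2L\sigma^2$, so that $n^{-1}\sum_i\mu_i\lesssim S$. The coupling gives $\mathbb E[\|Y\|_{H_i}^2\mid i_s=i]\lesssim\mu_i$. Average over $i$.

**Proof of (d).** By (20) and the symmetry between $Y$ and $Y^\tau$,

$$\operatorname{Var}\|Y\|_{H_i}^2\le\frac2n\sum_\tau\mathbb E\big[\|\Delta_\tau\|_{H_i}^2\|Y\|_{H_i}^2\big].$$

The vector $\Delta_\tau$ depends on two labels only. Given them, $\|Y\|_{H_i}^2$ has mean $O(\mu_i)$ by the coupling. Now (24) gives $\mathbb E\|Y\|_{H_i}^4\lesssim\mu_i^2$. The coupling and Cauchy–Schwarz yield $\mathbb E[|Y|_i^2\|Y\|_{H_i}^2\mid i_t=i]\lesssim\kappa^2\mu_i$. Average over $i$.

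**Proof of (e).** For $kn\le s<t$ we have $\mathbb E[g_{i_s}\mid i_t=i]=-g_i/(n-1)$. The earlier epochs are independent of $i_t$, and $\mathbb EH_{i_t}=H$. Hence

$$\mathbb E[\zeta_t\mid\mathcal F_k]=\frac1n\sum_i(H_i-H)u_i,\qquad u_i=\frac\eta{n-1}\sum_{s=kn}^{t-1}P_sg_i.$$

Since $\sum_iu_i=0$ and $\|u_i\|\le\eta\sigma$, the first claim follows.

Write $\nu=\nu_t$. Then $\zeta_t=NY$, where $N=\nu^{-1}\sum_{s=t}^{t+\nu-1}(H_{i_s}-H)$. Only swaps $\tau=(a\,b)$ with $a<b$ and $a<t$ affect $\zeta_t$, and

$$\zeta_t^\tau-\zeta_t=(N^\tau-N)Y^\tau+N\Delta_\tau.$$

The first term is nonzero only for the at most $n\nu$ swaps with $a<t\le b$. For these, $N^\tau-N=(H_{i_a}-H_{i_b})/\nu$, so its second moment is $O(LS/\nu^2)$ by (c). Its contribution to (20) is $O(LS/\nu)$.

For the second term, condition on $i_a,i_b$ and put $z_l=(H_l-H)\Delta_\tau$. These vectors sum to zero, have norm at most $2\eta L\sigma$, and have mean square at most $L\|\Delta_\tau\|_H^2$. If $\tau$ lies in an earlier epoch, $N\Delta_\tau$ is the mean of $\nu$ of them drawn without replacement. Its second moment is then at most $L\|\Delta_\tau\|_H^2/\nu$. If $\tau$ lies in epoch $k$, then $\nu N\Delta_\tau$ is $\mathbf 1\{b\ge t\}z_{i_b}$ plus a sum of at most $\nu$ draws from the other $n-2$ vectors. Those have a mean of norm $O(\eta L\sigma/n)$, so

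$$\mathbb E\|N\Delta_\tau\|^2\lesssim\frac L\nu\mathbb E\|\Delta_\tau\|_H^2+\eta^2L^2\sigma^2\Big(\frac{\mathbf 1\{b\ge t\}}{\nu^2}+\frac1{n^2}\Big).$$

By (24) and (c), the total contribution to (20) is $O((LS+\eta^2L^2\sigma^2)/\nu)=O(LS/\nu)$.

## C COMPLETE UPPER-BOUND PROOF

We prove Proposition 6. The constant $\theta\le1/3$ is fixed in Step 4, and the constants before that point do not depend on it. Put

$$\varepsilon=\frac{D^2}{\eta T}+\eta^2L\sigma^2+\kappa^2S,\qquad A_t=\mathbb EF_{i_t}(v_t),\qquad B_t=\mathbb EF(v_t).$$

Note that $\eta LS\le\varepsilon$. We write $\sum^{(k)}$ for a sum over the times of epoch $k$.

**Step 0: the good event.** Let $\mathcal G$ be the event that $|Y_t|_i\le\theta$ for all $i$ and all $t<T$. Markov's inequality and a union bound give $\mathbb P(\mathcal G^c)\le nT\cdot T^{-4}\le T^{-2}$.

Gradient steps are nonexpansive. Hence $x_t$, $Y_t$, $v_t$ and their conditional means have norm at most $D'=D+2\eta T\sigma$. At such points, each $F_i$ and each inner product with $p_t$ or $q_t$ is $O(LD'^2)$. Since $LD'^2/T^2\lesssim\varepsilon$, we may apply Lemma 4 on $\mathcal G$ and pay $O(\varepsilon)$ in expectation for the complement.

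Co-coercivity and (11) give $\mathbb E\|p_t\|^2\le2Le^\theta A_t+CL\varepsilon$. Lemmas 4 and 5(c) give $\mathbb E\|\nabla F_{i_t}(Y_t)\|^2+\mathbb E\|HY_t\|^2\lesssim L(S+\varepsilon)$. Since $4\eta Le^\theta\le1$,

$$\eta\,\mathbb E\|d_t\|^2\le A_t+C\varepsilon,\qquad\mathbb E\|\nabla f_{i_t}(x_t)\|^2\lesssim\sigma^2+L(A_t+\varepsilon).\tag{25}$$

**Step 1: from the sampled component to the average.** Let $s,t$ lie in one epoch and let $\tau=(s\,t)$. Then $\mathbb EF_{i_s}(v_t)=\mathbb EF_{i_t}(v_t^\tau)$. If $s\ge t$, then $v_t^\tau=v_t$. If $s<t$, nonexpansiveness gives

$$\|v_t^\tau-v_t\|\le\eta\|\nabla f_{i_s}(x_s)\|+\eta\|\nabla f_{i_t}(x_s)\|+2\eta\sigma.$$

The two gradients have the same law. Smoothness and $F_i\ge0$ imply $F_i(u)\le2F_i(v)+L\|u-v\|^2$. With (25), this gives $\mathbb EF_{i_s}(v_t)\lesssim A_t+A_s+\varepsilon$. Averaging over $s$ and summing over $t$,

$$\textstyle\sum^{(k)}B_t\lesssim\sum^{(k)}A_t+n\varepsilon.\tag{26}$$

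**Step 2: one inequality for every comparator.** For $t$ in epoch $k$, let $w_t=\mathbb E[v_t\mid\mathcal F_k]$. Let $U_k^2$ be the maximum of $\mathbb E\|v_t-w_t\|^2$ over that epoch. We claim that every $\mathcal F_k$-measurable $w$ with $\|w\|\le D'$ satisfies

$$\mathbb E\langle d_t,w-v_t\rangle\le-A_t+C\Big[\mathbb EF(w)+\theta(A_t+B_t)+\frac\varepsilon\theta+\sqrt{\frac{LS}{\nu_t}}\,U_k\Big].\tag{27}$$

We treat the three terms of (10), using $\mathbb EF_{i_t}(w)=\mathbb EF(w)$.

The vector $p_t$ is the gradient at $v_t$ of the middle expression in (11), which is convex in $v$. So on $\mathcal G$,

$$\langle p_t,w-v_t\rangle\le e^\theta F_{i_t}(w)-(1-\theta)F_{i_t}(v_t).$$

Inequality (12) and Lemma 5(d) give $\mathbb E|\langle q_t,w-v_t\rangle|\lesssim\theta\,\mathbb EF(w)+\theta A_t+\varepsilon/\theta$.

Both $w$ and $v_t$ are determined by $i_0,\dots,i_{t-1}$. By the first claim of Lemma 5(e),

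$$\mathbb E\langle\xi_t,w-v_t\rangle=\mathbb E\langle\mathbb E\zeta_t,w-v_t\rangle-\mathbb E\langle\zeta_t-\mathbb E\zeta_t,v_t-w_t\rangle.$$

We have $|u_i|_i\le R\eta\sigma\le\theta$. Averaging (13) over $i$ bounds the first term by $C[\theta\,\mathbb EF(w)+\theta B_t+\varepsilon/\theta]$. Cauchy–Schwarz bounds the second by $C\sqrt{LS/\nu_t}\,U_k$. This proves (27).

**Step 3: the variance of the remainder.** At the start of an epoch, $v_t=w_t$. Within the epoch,

$$\mathbb E\|v_{t+1}-w_{t+1}\|^2\le\mathbb E\|v_t-w_t\|^2+2\eta\,\mathbb E\langle d_t,w_t-v_t\rangle+\eta^2\mathbb E\|d_t\|^2.$$

Apply (27) with $w=w_t$. Jensen's inequality gives $\mathbb EF(w_t)\le B_t$, and $\sum^{(k)}\nu_t^{-1/2}\le2\sqrt n$. With (25) and (26),

$$\textstyle U_k^2\lesssim\eta\big(\sum^{(k)}A_t+n\varepsilon/\theta\big)+\eta\sqrt{nLS}\,U_k.$$

Young's inequality absorbs the last term, because $\eta LS\le\varepsilon$. Therefore

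$$\textstyle\sqrt{nLS}\,U_k\lesssim\sqrt{n\varepsilon\big(\sum^{(k)}A_t+n\varepsilon/\theta\big)}\lesssim\theta\sum^{(k)}A_t+n\varepsilon/\theta.\tag{28}$$

**Step 4: the total dissipation.** Expand $\|v_{t+1}\|^2$, apply (27) with $w=0$, and sum over all times. By (25), (26) and (28),

$$0\le\mathbb E\|v_T\|^2\le D^2-\eta(1-C\theta)\sum_{t<T}A_t+C\eta T\varepsilon/\theta.$$

Fix $\theta$ with $C\theta\le1/2$. Then $\sum_tA_t\lesssim T\varepsilon$. By (26) and convexity, $\mathbb EF(\bar v)\lesssim\varepsilon$.

**Step 5: the output.** On $\mathcal G$ we have $|\bar Y|_i\le\theta$ for all $i$. Convexity gives $F(\bar Y)+\langle\nabla F(\bar Y),\bar v\rangle\le F(\bar v)+\langle\nabla F(\bar Y),\bar Y\rangle$. Averaging Lemma 4 over $i$ then yields

$$F(\bar x)=F(\bar Y+\bar v)\le(1+e)F(\bar v)+e\|\bar Y\|_H^2.$$

Lemma 5(a) completes the proof of (14).

**Proof of Theorem 3(a).** For the logistic loss, $g_ig_i^\top=e^{-\langle a_i,x^\star\rangle}H_i$, so $\gamma=e^{R\|x^\star\|}$ is valid. Write

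$$\langle a_i,Y_t\rangle=\sum_s\varphi_s(i_s),\qquad\varphi_s(l)=-\eta\langle P_sa_i,g_l\rangle,$$

and put $\kappa_0=R\sqrt{\eta\gamma}$. Each $\varphi_s$ has mean zero and $|\varphi_s|\le\eta R^2\le\kappa_0$. Moreover

$$\sum_s\frac1n\sum_l\varphi_s(l)^2\le\eta^2\gamma\sum_sa_i^\top P_sHP_sa_i\le\kappa_0^2.$$

Apply (21) in each epoch and use $e^u\le1+u+u^2$ for $|u|\le1$. This gives $\mathbb E\exp(\pm\langle a_i,Y_t\rangle/(2\kappa_0))\le\sqrt e$, and hence $\|\langle a_i,Y_t\rangle\|_{L^p}\lesssim p\kappa_0$. The step condition makes $\kappa_0\log T$ small. Proposition 6 applies with $|u|_i=|\langle a_i,u\rangle|$, $\sigma=R$ and $\kappa\lesssim\kappa_0$, and gives (8).

## D THE TWO DRIFTS

We prove Lemma 7. In both parts we use the following observation. If $K\ge2$, $0<\beta\le1$ and $\beta K\ge1/4$, then

$$\frac1K\sum_{k=0}^{K-1}\beta\sum_{j=1}^ke^{-2\beta(j+1)}\gtrsim\frac1K\sum_{k=0}^{K-1}\min\{1,\beta k\}\gtrsim1.\tag{29}$$

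**Unequal curvatures.** The step range gives $m\le n/2+3\le n$ and $\beta:=\eta Lm\in[1/(2K),1]$. Fix a coordinate, and put $a_i=0$ for labels outside its group. Then

$$x_t=\eta\sigma\sum_{s<t}a_{i_s}\Pi_{s,t},\qquad\Pi_{s,t}=\prod_{s<r<t}(1-\eta La_{i_r}^2).$$

Suppose that $a_1=1$ and $a_2=-1/2$. By symmetry,

$$\mathbb E[a_{i_s}\Pi_{s,t}]=\frac m{3n}\big(\mathbb E[\Pi_{s,t}\mid i_s=1]-\mathbb E[\Pi_{s,t}\mid i_s=2]\big).$$

Couple the two conditional laws by exchanging labels 1 and 2 in the epoch of $s$. Let $r$ be the other position involved. The two products agree unless $s<r<t$. In that case the first exceeds the second by $3\eta L/4$ times the product of the other factors. So every term of $\mathbb Ex_t$ is nonnegative.

If $s$ lies $j\ge1$ epochs before $t$, the other factors have product at least $(1-\eta L)^{m(j+1)}\ge e^{-2\beta(j+1)}$. The probabilities $\mathbb P(r>s)$ sum to $n/2$ over that epoch. Hence, for $t$ in epoch $k$,

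$$\mathbb Ex_t\ge\frac{\eta\sigma}8\,\beta\sum_{j=1}^ke^{-2\beta(j+1)}.$$

Now apply (29).

**The smooth rectifier.** Here $\beta:=\eta n\ell=\delta/4$, and $\beta K\ge1/4$. Let $n'=\lfloor n/2\rfloor$. For each of the first $n'$ times $t$ of epoch $k$, the updates give

$$\eta\sigma\Big|\sum_{r=t}^{t+n'-1}s_{i_r}\Big|\le|x_t|+|x_{t+n'}|+2\eta\ell\,{\textstyle\sum^{(k)}}|x_r|.$$

By (22) and (23), the sum of signs has second moment of order $n$ and fourth moment $O(n^2)$. Its mean absolute value is therefore at least $c\sqrt n$. Averaging over $t$ gives $n^{-1}\sum^{(k)}\mathbb E|x_t|\gtrsim\eta\sigma\sqrt n$ in every epoch.

The function $\chi$ is even and convex, with $\chi(u)\gtrsim u\min\{1,Ru\}$ for $u\ge0$. Jensen's inequality gives

$$\textstyle n^{-1}\sum^{(k)}\mathbb E\chi(x_t)\gtrsim\eta\sigma\sqrt n\min\{1,\rho\}.$$

Unroll (17), use $(1-\eta\ell)^n\ge e^{-2\beta}$, and apply (29).

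## E THE BLOCKED VALLEY

We prove Theorem 2(a). Decreasing $R$ or $\sigma$ shrinks the class. We may therefore assume that $R^2D^2\le K$ and $\varepsilon_\star\le LD^2/K$. Then $\varepsilon_\star^2=R\sigma^2D^3/(nK^{3/2})$. In (18), start at $(0,0)$ and take

$$\ell=c_1\varepsilon_\star/D^2,\qquad h=NK\ell,\qquad W=\sqrt{NK}/R\ge\sqrt N\,D.$$

The universal constants are chosen in order: $a\le1/4$ is small, $N\ge24$ is large, and $c_1\le1/(16N)$ is small. In particular $h\le L/16$.

**The instance is admissible.** In the variables $Z=z/W$ and $V=Ry$, each component is a linear function plus

$$\frac h{R^2}\Big[\tfrac12(Z-D/W)^2+\tfrac12\|V\|^2+a\sin Z\,\big(1-e^{-\|V\|^2}\big)\Big].$$

The second and third derivatives of $\sin Z\,(1-e^{-\|V\|^2})$ have universally bounded operator norms. For small $a$, the bracket has Hessian between $I/2$ and $2I$, and third derivative of norm at most $1/2$. It thus satisfies (4) with constant one. The change of variables has norm $R$, so $f_i$ satisfies (4) with constant $R$. It is convex and $2h$-smooth. The average is minimized at $(D,0)$, where the component gradients have norm at most $\sigma$. Also

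$$f(z,y)-f(D,0)\ge\ell(z-D)^2/4.$$

It suffices to show that $z_t\le D/2$ for all $t\le T$. The updates are

$$y_{t+1}=(1-\eta_th_t)y_t-\eta_t\sigma(e_{i_t}-\mathbf 1/n),\qquad h/2\le h_t\le2h,$$

$$z_{t+1}=z_t+\eta_t\ell\Big[D-z_t-aW\cos(z_t/W)\big(1-e^{-R^2\|y_t\|^2}\big)\Big],\tag{30}$$

where $h_t$ is a scalar.

**The noise is often large.** Put $\Lambda_t=\sum_{s<t}\eta_s$ and $M=1/h$, so that $\eta_t\le M/8$. For $0\le u<\Lambda_T$, let $t(u)$ satisfy $\Lambda_{t(u)}\le u<\Lambda_{t(u)+1}$. If $u+M<\Lambda_T$, write $s=t(u)$ and $t=t(u+M)$. Then $7M/8\le\Lambda_t-\Lambda_s\le9M/8$, so every product of the factors $1-\eta_rh_r$ between these times lies in $[c,1]$. Hence

$$y_t=\Pi y_s-\sigma\sum_{r=s}^{t-1}\omega_r(e_{i_r}-\mathbf 1/n),\qquad0\le\Pi\le1,\quad\omega_r\ge0,\quad\sum_r\omega_r\gtrsim M.$$

Call $u$ *crowded* if $t-s>n/2$. If $u$ is not crowded, at least $n/2$ labels do not occur in this sum. On each of their coordinates, $y_t-\Pi y_s$ equals $\sigma\sum_r\omega_r/n$. Therefore

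$$\max\{\|y_s\|,\|y_t\|\}\ge r_0:=\frac{c_0\sigma}{h\sqrt n}$$

for a constant $c_0$ that does not depend on $N$ or $c_1$. The difference $t-s$ counts the indices $r$ with $u<\Lambda_r\le u+M$. Its integral over $u$ is at most $TM$, so the crowded set has measure at most $2KM$.

Call $u$ *quiet* if $\|y_{t(u)}\|<r_0$, and *loud* otherwise. The points $u$ and $u+M$ can both be quiet only if $u$ is crowded. Consider a subinterval of $[0,\Lambda_T)$ of length $U\ge M$ whose quiet part has measure $Q$. Integrating over the pairs $(u,u+M)$ inside it gives $2Q-2M\le U-M+2KM$. Thus, on every subinterval,

$$\text{quiet measure}-\text{loud measure}\le3KM.\tag{31}$$

For intervals shorter than $M$ this is immediate.

**The slow coordinate is blocked.** Substitution gives $WR^2r_0^2=c_0^2N^{-3/2}c_1^{-2}D$. Choose $N$ and then $c_1$ so that $W\min\{1,R^2r_0^2\}\ge8D/a$. For $0\le z_t\le D/2$, the bracket in (30) is at most $D$. If also $\|y_t\|\ge r_0$, it is at most $-D$, because $\cos(z_t/W)\ge1/2$ and $1-e^{-u}\ge\min\{1,u\}/2$.

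Suppose that $z$ first exceeds $D/2$ at time $t_1$. Let $t_0<t_1$ be the last earlier time with $z_{t_0}\le0$, and recall that $\eta_t\ell\le1/8$. If $z_{t_0}<-W$, then (30) gives $z_{t_0+1}\le-7W/8+(D+aW)/8<0$, which is impossible. So the cosine at time $t_0$ is positive, and $z_{t_0+1}\le D/8$. By (31),

$$z_{t_1}\le D/8+3KM\ell D=D/8+3D/N\le D/4.$$

This is a contradiction. Every point of the convex hull therefore has error at least $\ell D^2/16=c_1\varepsilon_\star/16$.

## F LOWER BOUNDS FOR LOGISTIC REGRESSION

All instances here have $\sum_ia_i=0$. Then $x^\star=0$, the excess loss is $n^{-1}\sum_i\log\cosh(\langle a_i,x\rangle/2)$, and a scalar update with feature $a$ is

$$x\mapsto x-\frac{\eta a}2\tanh\frac{ax}2+\frac{\eta a}2.\tag{32}$$

This map has slope in $[1-\eta a^2/4,1]$.

**(i) The initial error, for both sampling schemes.** Use the scalar features $as_i$ with $a^2=\min\{1,1/(\eta T)\}$, and start at $x_0=1$. A run from $0$ with the same labels has mean zero by symmetry. The two runs stay at least $1-\eta a^2T/4\ge3/4$ apart. So $\mathbb E\bar x\ge3/4$, and Jensen's inequality gives error at least $c\min\{1,1/(\eta T)\}$.

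The other instances start at $x_0=0$ and assume $\eta\ge4/T$. Each places $\lfloor n/m\rfloor$ groups of $m$ labels on separate coordinates and gives unused labels the zero feature. The error is then at least $c\,\mathbb E\log\cosh(\bar x/2)$, where $\bar x$ now denotes one coordinate. Call a time *active* if its label belongs to that coordinate.

**(ii) The bridge.** Let $\eta\le1/(4K)$ and $m=2\lfloor1/(4\eta K)\rfloor$. Then $2\le m\le n$ and $1/4\le\eta mK\le1/2$. Use balanced features $\pm1$, matched in opposite pairs. Each update has size at most $\eta$, so $|\bar x|\le1/2$.

For each pair and each epoch, let $s<s'$ be the positions of the pair, and let $\epsilon=\pm1$ be the feature that comes first. Given all the position sets, these $mK/2$ signs are independent and uniform.

Change one sign from $-1$ to $+1$. By (32), this raises $x_t$ by at least $\eta(1-\eta m/4)\ge7\eta/8$ for $s<t\le s'$. It lowers each later $x_t$ by at most $\eta^2m/4$. Since $\mathbb E(s'-s)\ge n/3$,

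$$2\,\mathbb E[\epsilon\bar x]\ge\frac\eta K\Big(\frac7{24}-\frac{\eta mK}4\Big)\ge\frac\eta{6K}.$$

Bessel's inequality gives $\mathbb E\bar x^2\gtrsim mK\eta^2/K^2$. The error is at least $c\eta/K^2$.

**(iii) Sampling with replacement.** Use the instance of (ii), with $\eta$ also below a small constant. The number of active times is binomial with mean $mK\ge1/(4\eta)$. By Chebyshev's inequality, with probability at least $1/2$ there are at most $2mK$ active times, and at least $mK/8$ of them precede $T/4$. Condition on such a set of times. Then $|\bar x|\le1$, and the features at those times are independent signs. Changing an early sign from $-1$ to $+1$ raises every later iterate by at least $3\eta/4$, and so raises $\bar x$ by at least $3\eta/8$. Bessel's inequality gives $\mathbb E\bar x^2\gtrsim mK\eta^2$ on this event. The error is at least $c\eta$.

**(iv) Unequal curvatures.** Let $K\ge2$ and let $\eta$ be below a small constant. Use the features and the group size of (15), with $L=1/4$ and $\sigma=1/2$. The logistic gradient differs from the gradient in (15) by at most $|x|^3/48$.

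Index the logistic run by its active updates, and let $b_j$ be $\eta/2$ times the sum of the first $j$ features. By (32), the remainder $r_j=x_j-b_j$ satisfies

$$r_{j+1}=(1-\eta h_j)r_j-\eta h_jb_j,\qquad0\le h_j\le1/4.$$

If $m=3$, then $|x_j|\le2\max_l|b_l|\lesssim\eta$. If $m>3$, then $\eta LmK\le1$, and (23) gives $\|x_j\|_{L^3}\le2\max_l\|b_l\|_{L^3}\lesssim\eta\sqrt m$. Since $\eta m\le4$, both cases give $\mathbb E|x_j|^3\lesssim\eta^{3/2}$.

The difference $\Delta_j$ between the logistic and quadratic runs satisfies

$$|\Delta_{j+1}|\le(1-\eta/16)|\Delta_j|+\eta|x_j|^3/48.$$

Hence $\mathbb E|\Delta_j|\lesssim\eta^{3/2}$. The order of the active labels is independent of the set of active times, so the same bound holds at every time $t$. Lemma 7 gives $\mathbb E\bar x\ge c\eta-C\eta^{3/2}\gtrsim\eta$. By Jensen's inequality, the error is at least $c\eta^2$.

**Rescaling.** Multiplying the features by $\sqrt{\eta'/\eta}\le1$ makes step $\eta$ act as step $\eta'$, with the same losses. The bounds (ii) to (iv) at a step $\eta'$ are therefore lower bounds on the worst-case error at every $\eta\ge\eta'$.

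## G OPTIMIZING THE STEP

**Proof of Theorem 2(b).** If $K\le R^2D^2$, use (5) with $\eta=\min\{1/(6L),D/(\sigma\sqrt T)\}$. If $K\ge R^2D^2\log^2T$, take

$$\eta=c\min\Big\{\frac{D^2}{\varepsilon_\star T},\ \frac1L,\ \frac{D\sqrt K}{\sigma\sqrt n},\ \Big(\frac{D^2}{L\sigma^2T}\Big)^{1/3}\Big\}.$$

Then $\rho^2\le c^2RD/\sqrt K\le c^2/\log T$ and $S\rho^2\le\varepsilon_\star$. The other terms of (6) are bounded by the right side of (7), so Theorem 1 gives the claim.

**Proof of Theorem 3(b).** Let $\eta_\star=c\min\{\sqrt{K/n},T^{-1/3}\}$ with $c$ small. Since $T^{-1/3}\log^2T$ is bounded, (8) applies with $R=1$, $D=2$ and $\gamma=e$. This gives the upper bound in (9).

For large $n$ we have $\eta_\star\ge4/T$. If $\eta\le\eta_\star$, part (i) of Appendix F gives error at least $c/(\eta_\star T)$, which is of the order in (9). If $\eta\ge\eta_\star$, rescale to $\eta_\star$. For $K\le n^{1/5}$, the first term of (9) dominates and $\eta_\star\le1/(4K)$, so (ii) gives $c\eta_\star/K^2\asymp n^{-1/2}K^{-3/2}$. For $K>n^{1/5}$, the second term dominates, and (iv) gives $c\eta_\star^2\asymp T^{-2/3}$.

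For sampling with replacement, take $\eta_\star=c/\sqrt T$. It lies in $[4/T,1/(4K)]$ when $K\le n$ and $n$ is large. Part (i) covers $\eta\le\eta_\star$, and part (iii) with rescaling covers $\eta\ge\eta_\star$. Both give error at least $c/\sqrt T$.
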